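\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cI}{\mathcal I}\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}\newcommand{\bS}{\mathbb S}\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
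\newcommand{\bd}{\mathbf d}\newcommand{\e}{\mathbf e}\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bga}{\boldsymbol\gamma}
\newcommand{\bal}{\boldsymbol\alpha}\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\bep}{\boldsymbol\epsilon}
\DeclareMathOperator{\err}{err}

\title{Globally Convergent Anderson Acceleration of Tensor Splitting Methods for Strong $\cM$-Tensor Systems with Positive Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a tensor splitting method with restarted Anderson acceleration of depth $m$ for multilinear systems with a strong $\cM$-tensor and a positive right-hand side. For every weak regular splitting and every positive initial vector, its iterates are positive and increase to the solution. With linearly growing restart lengths, its R-convergence factor per tensor--vector product is at most the $(m+1)$-th largest eigenvalue modulus of the Jacobian $J$ of the splitting map at the solution. If the constants in a mixing condition and a balance condition stay bounded, it reaches relative accuracy $\varepsilon$ in $O(\log^2\frac{2}{(1-\rho(J))\varepsilon})$ products for fixed $m$, independently of the dimension and the order. We also show that the relaxed method of Liu, Hu and Liu can diverge from points arbitrarily near the solution, and give a rule for its relaxation parameters that makes it globally Q-linearly convergent.

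\medskip\noindent\textbf{Key words.} Multilinear systems, strong $\cM$-tensor, tensor splitting, Anderson acceleration, global convergence
\end{abstract}

\section{Introduction}

Let $\cA=(a_{i_1\cdots i_l})$ be a real tensor of order $l\ge2$ and dimension $n$, and put $p=l-1$. We consider the multilinear system
\begin{equation}\label{sys}
\cA\x^{p}=\bb,\qquad (\cA\x^{p})_i=\sum_{i_2,\dots,i_l=1}^n a_{ii_2\cdots i_l}x_{i_2}\cdots x_{i_l},
\end{equation}
where $\cA$ is a strong $\cM$-tensor and $\bb>0$. Such systems arise from differential equations and complementarity problems, and have exactly one positive solution $\x^*$ \cite{DW}. Newton-type methods (e.g., see \cite{DW,LXG}) compute $\x^*$ by solving linear systems with Jacobian matrices. Tensor splitting methods (TSM, e.g., see \cite{LLV,Guo}) need no Jacobian. For a weak regular splitting $\cA=\cE-\cF$, they iterate the map
\begin{equation}\label{g}
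g(\x)=(\cT\x^p+\bc)^{[1/p]},\qquad \cT=M(\cE)^{-1}\cF,\quad \bc=M(\cE)^{-1}\bb,
\end{equation}
where $M(\cE)$ is the majorization matrix and bracketed powers are taken entrywise. Write $f(\x)=g(\x)-\x$ and $J=\nabla g(\x^*)$. The worst-case convergence factor of the TSM is $\rho(J)$, which is close to $1$ for nearly singular systems.

Anderson acceleration \cite{And} was applied to \eqref{sys} by Niu et al.\ \cite{Niu}. Liu, Hu and Liu \cite{LHL} proposed a relaxed, nonnegativity preserving version called RTSMRAA. Their main result \cite[Theorem 4.7]{LHL}, in the line of Toth and Kelley \cite{TK}, asserts that its iterates $\bv_j$ satisfy
\begin{equation}\label{old}
\|f(\bv_j)\|\le\frac{1+c}{1-c}\,\bar c^{\,j}\|f(\bv_0)\|,\qquad c<\bar c<1,
\end{equation}
if $\bv_0$ is close to $\x^*$ and $0<\cA\bv_0^p\le\bb$. Here $c\ge\rho(J)$ is a local contraction constant of $g$ in the 2-norm. This estimate is local and shows no gain over the TSM. Moreover, the hypotheses give only $\rho(J)<1$, and we shall see that \eqref{old} can fail when $\|J\|>1$. The choice of the relaxation parameters is left open in \cite{LHL}.

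More is now known for general contractions. Bian and Li \cite{BL} gave a globally convergent variant whose factor, for bounded coefficients, is at most the contraction constant. Garner, Lerman and Zhang \cite{GLZ} proved a strict gain for symmetric Jacobians. Lerman and Zhang \cite{LZ} determined when the factor is below $\|J\|$ for affine contractions, with a local nonlinear extension, and showed that it can exceed $\rho(J)$. Quartz, Liu and De Sterck \cite{QLD} found the sharp Lipschitz threshold $(3+2\sqrt5)/11$ for global convergence at depth one, and showed that no such threshold exists at larger depths. The rate estimates in these works require contractivity in the norm of the least-squares problem, which \eqref{g} need not have even near $\x^*$.

In this paper we use the order structure and the homogeneity of \eqref{sys} in place of contractivity in the 2-norm. The resulting method of depth $m$ stores $O(m)$ vectors and needs no bound on the Anderson coefficients. With one fixed sequence of restart lengths, Theorem \ref{main} gives the following from \emph{every} positive initial vector.
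\begin{description}
\item[(i)] The iterates are positive and increase to $\x^*$ at an explicit linear rate.
\item[(ii)] The R-factor per tensor--vector product is at most the $(m+1)$-th largest eigenvalue modulus of $J$. No symmetry, diagonalizability or bound on $\|J\|$ is assumed.
\item[(iii)] Under a mixing condition on $J$, the number of products needed for accuracy $\varepsilon$ has an explicit bound of order $\log^2\frac{2}{(1-\rho(J))\varepsilon}$. Its constant depends only on $m$, the mixing constants and a balance ratio $\chi$. The TSM needs order $(1-\rho(J))^{-1}\log\frac1\varepsilon$ products on the same systems.
\end{description}
For the RTSMRAA itself, Theorem \ref{relax} gives a computable choice of the relaxation parameters that ensures global Q-linear convergence. With bounded coefficients it also attains the factor in (ii), and in the worst case no choice of these parameters does better.

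Section \ref{pre} collects definitions and known facts. The methods are described in Section \ref{alg} and analysed in Section \ref{con}. Section \ref{exa} contains two exact examples, and Section \ref{end} concludes.

\section{Preliminaries}\label{pre}

Inequalities, maxima, quotients and logarithms of vectors are understood entrywise. We write $\e=(1,\dots,1)^T$, $\|\cdot\|$ for the 2-norm, and $\pi=i_2\cdots i_l$ for a multi-index. The smallest and largest entries of $\x$ are $\min\x$ and $\max\x$.

The spectral radius $\rho(\cB)$ of a tensor is the largest $|\lambda|$ for which $\cB\x^p=\lambda\x^{[p]}$ has a nonzero complex solution. With $\cI$ the unit tensor, $\cA$ is a \emph{strong $\cM$-tensor} if $\cA=\eta\cI-\cB$ with $\cB\ge0$ and $\eta>\rho(\cB)$. The majorization matrix is given by $M(\cE)_{ik}=\cE_{ik\cdots k}$. A tensor $\cB\ge0$ is \emph{weakly irreducible} if the digraph having an arc $i\to k$ whenever $\cB_{i\pi}>0$ for some $\pi$ containing $k$ is strongly connected.

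\begin{definition}[\cite{LLV}]
The splitting $\cA=\cE-\cF$ is \emph{weak regular} if $\cE=M(\cE)\cI$, so that $\cE\x^p=M(\cE)\x^{[p]}$, and $M(\cE)$ is nonsingular with $M(\cE)^{-1}\ge0$ and $M(\cE)^{-1}\cF\ge0$. Here a matrix acts on the first index of a tensor.
\end{definition}

\begin{lemma}\label{known}
\begin{description}
\item[(1)] \cite{DW} If $\cA$ is a strong $\cM$-tensor and $\bb>0$, then \eqref{sys} has a unique positive solution.
\item[(2)] \cite{DQW} If the off-diagonal entries of $\cA$ are nonpositive and $\cA\x^p>0$ for some $\x>0$, then $\cA$ is a strong $\cM$-tensor.
\item[(3)] \cite{FGH} If $\cB\ge0$ is weakly irreducible, then $\cB\bv^p=\rho(\cB)\bv^{[p]}$ for some $\bv>0$.
\end{description}
\end{lemma}

\emph{Throughout the paper, $\cA$ is a strong $\cM$-tensor, $\bb>0$ and the splitting is weak regular.} Then $\cT\ge0$ and $\bc>0$, and $\x^*$ is the only fixed point of $g$ in $\R^n_+$. For $\x\ge0$ we use the relative coordinates and the relative error
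\[
\bxi(\x)=(\x/\x^*)^{[p]},\qquad \err(\x)=\|\bxi(\x)-\e\|_\infty .
\]
We have $\|\x-\x^*\|\le\|\x^*\|\err(\x)$, and near $\x^*$ the two sides are comparable. Put
\[
\bga=\bc/(\x^*)^{[p]}\in(0,1]^n,\quad \gamma_-=\min\bga,\quad\gamma_+=\max\bga,\quad q=1-\gamma_-,\quad \chi=\gamma_-/\gamma_+ .
\]
We call $\chi$ the \emph{balance ratio}. In the relative coordinates $g$ becomes $h(\bxi)=T(\bxi)+\bga$, where
\begin{equation}\label{T}
T(\bxi)_i=\sum_\pi w_{i\pi}(\xi_{i_2}\cdots\xi_{i_l})^{1/p},\qquad
w_{i\pi}=\cT_{i\pi}\frac{x^*_{i_2}\cdots x^*_{i_l}}{(x_i^*)^p},\qquad \sum_\pi w_{i\pi}=1-\gamma_i .
\end{equation}
Let $P=\nabla h(\e)=X^{-1}JX$, where $X=\operatorname{diag}(\x^*)$. Then $(P\bxi)_i=\sum_\pi w_{i\pi}(\xi_{i_2}+\dots+\xi_{i_l})/p$. Hence
\begin{equation}\label{P}
P\ge0,\qquad P\e=\e-\bga,\qquad \gamma_-\le1-\rho(J)\le\gamma_+ .
\end{equation}

\begin{definition}
Let $\lambda_1,\dots,\lambda_d$ be the roots of the minimal polynomial of $J$, repeated by multiplicity and ordered by nonincreasing modulus. We set $\nu_m=|\lambda_{m+1}|$ if $m<d$, and $\nu_m=0$ otherwise.
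\end{definition}

Thus $\nu_m$ is at most the $(m+1)$-th largest eigenvalue modulus of $J$. The next definition is Doeblin's condition from Markov chain theory, in an averaged form that allows periodicity.

\begin{definition}
Let $s\ge1$ be an integer and $0<\delta\le1$. The system is \emph{$(s,\delta)$-mixing} if there is a vector $\bom\ge0$ with $\bom^T\e=1$ such that
\begin{equation}\label{mix}
\overline P:=\frac1s\sum_{i=1}^sP^i\ge\delta\,\e\bom^T .
\end{equation}
\end{definition}

\section{Tensor splitting methods with monotone Anderson acceleration}\label{alg}

Let $\bS=\{\x>0\mid\x\le g(\x)\}$ be the set of positive subsolutions. It contains every $\x>0$ with $\cA\x^p\le\bb$. For $\x>0$ define
\[
\phi(\x)=\max_i\frac{x_i^p-(\cT\x^p)_i}{c_i},\qquad S(\x)=\phi(\x)^{-1/p}\x .
\]
Lemma \ref{sub} will show that $S$ maps every positive vector into $\bS$, and that $\bS$ is closed under maxima. An extrapolated vector therefore never has to be rejected: we scale it and keep those entries that improve the current iterate.

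\begin{algorithm}[ht]
\caption{Monotone tensor splitting method with restarted Anderson acceleration}\label{A}
\begin{algorithmic}[1]
\STATE Require: a vector $\bu>0$, a depth $m\ge1$ and integers $N_k\ge m+1$ (by default $N_k=m+1+k$).
\STATE Set $\z_0=g(S(\bu))$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $N=N_k$ and $\x_0=\z_k$. Compute $\x_{j+1}=g(\x_j)$ and $f_j=\x_{j+1}-\x_j$ for $0\le j<N$. Stop if $f_0=0$.
\STATE Set $\psi=N-\min\big((\x_N^{[p]}-\x_0^{[p]})/\bc\big)$ and $\bw=\big(\psi^{-1}\sum_{j=0}^{N-1}\x_j^{[p]}\big)^{[1/p]}$.
\STATE With $Q=(f_{N-1-m},\dots,f_{N-1})$, find the solution $\bal=(\alpha_0,\dots,\alpha_m)^T$ of
\begin{equation}\label{ls}
\min\ \|Q\bal\|^2+\|f_0\|^4\|\bal\|^2\quad\text{s.t.}\quad\textstyle\sum_i\alpha_i=1 .
\end{equation}
\STATE Set $\y=\sum_{i=0}^m\alpha_i\x_{N-m+i}$.
\STATE Update $\z_{k+1}=\max\big\{\x_N,\ \bw,\ g(S(\max\{\y,\x_N\}))\big\}$.
\ENDFOR
\end{algorithmic}
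\end{algorithm}

If the algorithm stops, then $\z_k=\x^*$, and we let all later iterates equal $\x^*$. The vector $g(S(\x))=(\cT\x^p/\phi(\x)+\bc)^{[1/p]}$ costs a single product $\cT\x^p$. Hence $\z_k$ costs at most $L_k$ products, where
\[
K_k=N_0+\dots+N_{k-1},\qquad L_k=K_k+k+1 .
\]
The default lengths satisfy
\begin{equation}\label{grow}
N_k\to\infty,\qquad N_k/K_k\to0 ,
\end{equation}
and \eqref{grow} implies $L_k/K_k\to1$ and $K_{k+1}/K_k\to1$.

\begin{remark}
Steps 6 and 7 are an Anderson step taken after a run of ordinary steps, as in \cite{Niu}, and regularized as in \cite{SAB}. Without regularization this is reduced rank extrapolation. For linear iterations with a spectral gap, Sidi \cite{Sidi86} showed that one such extrapolation has an error governed by $|\lambda_{m+1}|^N$, and he studied nonlinear and cycled versions in \cite{Sidi18}. Lemma \ref{local} builds on this idea. Step 5 extrapolates along a ray through the origin. It is in the spirit of the bounds of MacQueen \cite{Mac} and Porteus \cite{Por} for dynamic programming, and it provides the acceleration far from $\x^*$.
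\end{remark}

We next recall the RTSMRAA \cite{LHL}. It starts from $\bv_0>0$ and $\bv_1=g(\bv_0)$. For $j\ge1$ and $m_j=\min\{m,j\}$, it finds a solution $\bal$ of
\begin{equation}\label{ls0}
\min\Big\|\sum_{i=0}^{m_j}\alpha_if(\bv_{j-m_j+i})\Big\|\quad\text{s.t.}\quad\sum_i\alpha_i=1,
\end{equation}
and forms $\y_{j+1}=\sum_i\alpha_ig(\bv_{j-m_j+i})$. If $\y_{j+1}\ge0$ and $\|\bal\|_1\le\kappa_\alpha$, it chooses $\theta_j\in[0,1]$ and sets $\bv_{j+1}=\theta_j\y_{j+1}+(1-\theta_j)g(\bv_j)$. Otherwise $\bv_{j+1}=g(\bv_j)$. We shall choose $\theta_j$ by the test
\begin{equation}\label{test}
\Psi(\y_{j+1})\le\Lambda(g(\bv_j)),
\end{equation}
where, for $\x\ge0$,
\[
\Psi(\x)=\max_i\frac{|g(\x)_i^p-x_i^p|}{c_i},\qquad
\Lambda(\x)=\max_i\frac{|g(\x)_i^p-x_i^p|}{g(\x)_i^p+x_i^p}.
\]
The test takes two products, one of which is reused in the next step if $\theta_j\in\{0,1\}$.

\section{Convergence analysis}\label{con}

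We begin with some properties of the splitting map that hold on the whole nonnegative orthant.

\begin{lemma}\label{basic}
\begin{description}
\item[(1)] On $\R^n_+$, the map $T$ is monotone, positively homogeneous and superadditive. Moreover, $h(t\e)=t\e+(1-t)\bga$ for $t\ge0$.
\item[(2)] $h(\bxi)\le\bga+P\bxi$ and $\log h(\bxi)\ge P\log\bxi$ for all $\bxi>0$.
\item[(3)] $\err(g(\x))\le q\err(\x)$ for all $\x\ge0$.
\item[(4)] If $\x\ge0$ and $\br=(\x^{[p]}-\cT\x^p)/\bc$, then $(\min\br)\e\le\bxi(\x)\le(\max\br)\e$.
\end{description}
\end{lemma}

\begin{proof}
The geometric mean is monotone, homogeneous and superadditive, so (1) follows from \eqref{T}. The first inequality in (2) is the arithmetic--geometric mean inequality. The second is Jensen's inequality for the logarithm, with weights $w_{i\pi}$ on the geometric means and weight $\gamma_i$ on the number $1$.

Let $\bxi=\bxi(\x)$ and $t=\err(\x)$. By (1),
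\[
(1-t)(\e-\bga)\le T(\bxi)\le(1+t)(\e-\bga),
\]
where the left inequality is trivial if $t>1$. This proves (3). Finally, $\br=(\bxi-T(\bxi))/\bga$. If $\xi_i=\max\bxi$, then $T(\bxi)_i\le(1-\gamma_i)\xi_i$, so $r_i\ge\xi_i$. In the same way $r_i\le\xi_i$ if $\xi_i=\min\bxi$. This proves (4).
\end{proof}

\begin{lemma}\label{sub}
\begin{description}
\item[(1)] If $\x>0$, then $\phi(\x)>0$, and $t^{-1/p}\x\in\bS$ for every $t\ge\phi(\x)$.
\item[(2)] If $\x,\x'\in\bS$, then $\x\le S(\x)\le\x^*$, $g(\x)\in\bS$ and $\max\{\x,\x'\}\in\bS$.
\end{description}
\end{lemma}

\begin{proof}
Lemma \ref{basic}(4) gives $\phi(\x)\ge\max\bxi(\x)>0$. A positive vector lies in $\bS$ exactly when $\phi(\x)\le1$, and $\phi(t\x)=t^p\phi(\x)$ for $t>0$. These facts give (1) and the inequalities in (2). The remaining assertions follow from the monotonicity of $g$.
\end{proof}

\begin{proposition}\label{mono}
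Algorithm \ref{A} is well defined, and for all $k\ge0$,
\[
\z_k\in\bS,\qquad \z_k\le g^{N_k}(\z_k)\le\z_{k+1}\le\x^*,\qquad \err(\z_k)\le q^{K_k+1}.
\]
Here $g^N$ is the $N$-fold composition of $g$.
\end{proposition}

\begin{proof}
By Lemma \ref{sub}, $\z_0\in\bS$. Also $\bga\le\bxi(\z_0)\le\e$, so $\err(\z_0)\le q$. Suppose that $\z_k\in\bS$. Then $\x_0\le\dots\le\x_N$ lie in $\bS$. With $\bxi_j=\bxi(\x_j)$, superadditivity gives
\[
\sum_{j<N}\bxi_j-T\Big(\sum_{j<N}\bxi_j\Big)\le\sum_{j<N}(\bxi_j-\bxi_{j+1}+\bga)=N\bga-(\bxi_N-\bxi_0)\le\psi\bga .
\]
Thus $\psi\ge\phi\big((\sum_{j<N}\x_j^{[p]})^{[1/p]}\big)>0$, and $\bw\in\bS$ by Lemma \ref{sub}(1). Since $\max\{\y,\x_N\}>0$, the third vector in Step 8 also lies in $\bS$. Hence $\z_{k+1}\in\bS$ and $\x_N\le\z_{k+1}\le\x^*$. Lemma \ref{basic}(3) now gives $\err(\z_{k+1})\le q^{N_k}\err(\z_k)$.
\end{proof}

For $\x\in\bS$ let $E(\x)=1/\min\bxi(\x)-1$. This quantity is nonincreasing in $\x$, and $\err(\x)\le E(\x)$. The next lemma is the main global estimate. It shows that a cycle of logarithmic length removes a fixed fraction of $E$, however far the iterate is from $\x^*$.

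\begin{lemma}\label{radial}
Suppose that the system is $(s,\delta)$-mixing and that
\begin{equation}\label{Nstar}
N_k\ge N_*:=\frac s\delta\Big(\frac{64}\chi+2\log\frac1{\gamma_+}\Big).
\end{equation}
Then $E(\z_{k+1})\le(1-\chi/8)E(\z_k)$.
\end{lemma}

\begin{proof}
Let $N=N_k$, $\bxi_j=\bxi(\x_j)$, $\sigma_j=\min\bxi_j$ and $\Sigma_j=\max\bxi_j$. These are nondecreasing in $j$, and $0<\sigma_j\le\Sigma_j\le1$. Put $\Delta=1-\sigma_0$, so that $E(\z_k)=\Delta/\sigma_0$. If $E(\x_N)\le E(\z_k)/2$, the claim holds because $\z_{k+1}\ge\x_N$. Otherwise $\Delta>0$, and the product of $(1-\sigma_N)/\Delta\le1$ and $\sigma_0/\sigma_N\le1$ exceeds $1/2$. We may therefore assume that
\begin{equation}\label{slow}
1-\sigma_N\ge\Delta/2,\qquad \sigma_N\le2\sigma_0 .
\end{equation}

\emph{Step 1: the extreme entries.} Apply $h$ to $\sigma_j\e\le\bxi_j\le\Sigma_j\e$. Lemma \ref{basic}(1) and \eqref{slow} give
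\begin{equation}\label{drift}
\sigma_{j+1}\ge\sigma_j+\gamma_-\Delta/2,\qquad \Sigma_{j+1}\le\Sigma_j+\gamma_+\Delta\qquad(0\le j<N).
\end{equation}
Put $\eta=s\gamma_+\Delta/\delta$. By \eqref{Nstar}--\eqref{drift},
\begin{equation}\label{eta}
N\gamma_-\Delta\ge64\eta,\qquad \sigma_0\ge\sigma_N-\sigma_0\ge N\gamma_-\Delta/2\ge32\eta .
\end{equation}

\emph{Step 2: the largest entry is close to the $\bom$-average.} Let $\bd=\e-\bxi_j$. By Lemma \ref{basic}(2) and \eqref{P}, we have $\bxi_j\le h(\bxi_j)\le\e-P\bd$. Thus $\bd\ge P\bd$, and so $\bd\ge\overline P\bd$. Write $\bd=(1-\Sigma_j)\e+(\Sigma_j\e-\bxi_j)$. Using $\overline P\e\ge(1-s\gamma_+)\e$ and \eqref{mix} in a row where $\bxi_j$ is largest, we get
\[
1-\Sigma_j\ge(1-s\gamma_+)(1-\Sigma_j)+\delta\,\bom^T(\Sigma_j\e-\bxi_j).
\]
Since $1-\Sigma_j\le\Delta$, it follows that
\begin{equation}\label{harnack}
\bom^T(\Sigma_j\e-\bxi_j)\le\eta\qquad(0\le j\le N).
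\end{equation}

\emph{Step 3: the smallest entry approaches the largest.} Let $D_j=\log(\Sigma_j/\sigma_j)$. Fix $j\le N-s$ and put $\br=(\log\Sigma_j)\e-\log\bxi_j$. Then $0\le\br\le D_j\e$. The inequality $\log t\le t-1$ and \eqref{harnack} give $\bom^T\br\le\eta/\sigma_0$. The matrix $\overline P-\delta\e\bom^T$ is nonnegative with row sums at most $1-\delta$, so
\[
\overline P\br\le\big((1-\delta)D_j+\delta\eta/\sigma_0\big)\e .
\]
By Lemma \ref{basic}(2), $\log\bxi_{j+s}\ge\log\bxi_{j+i}\ge P^i\log\bxi_j$ for $1\le i\le s$. We average over $i$ and use $\log\Sigma_j\le0$ and $\overline P\e\le\e$ to obtain
\[
\log\bxi_{j+s}\ge\overline P\log\bxi_j\ge(\log\Sigma_j)\e-\overline P\br .
\]
Also $\log(\Sigma_{j+s}/\Sigma_j)\le s\gamma_+\Delta/\sigma_0=\delta\eta/\sigma_0$ by \eqref{drift}. Together these yield
\[
D_{j+s}\le(1-\delta)D_j+2\delta\eta/\sigma_0 .
\]
Let $j_0=s\lceil\delta^{-1}\log(1/\gamma_+)\rceil$. Then $j_0\le N/2$ by \eqref{Nstar}, and $(1-\delta)^{j_0/s}\le\gamma_+$. Since $D_0\le\log(1/\sigma_0)\le\Delta/\sigma_0$, we find
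\[
D_{j_0}\le\frac{\gamma_+\Delta+2\eta}{\sigma_0}\le\frac{3\eta}{\sigma_0}\le\frac3{32}.
\]
On $[0,3/32]$ we have $\exp(t)-1\le4t/3$. Hence, by \eqref{slow} and \eqref{eta},
\begin{equation}\label{osc}
\Sigma_{j_0}-\sigma_{j_0}=\sigma_{j_0}(\exp(D_{j_0})-1)\le8\eta\le N\gamma_-\Delta/8 .
\end{equation}

\emph{Step 4: every entry grows.} By \eqref{drift}, $\sigma_N-\sigma_{j_0}\ge N\gamma_-\Delta/4$. With \eqref{osc} this gives
\[
\bxi_N-\bxi_0\ge\bxi_N-\bxi_{j_0}\ge(\sigma_N-\Sigma_{j_0})\e\ge\frac{N\gamma_-\Delta}8\e\ge\frac{N\chi\Delta}8\bga .
\]
Therefore $\psi\le N(1-\chi\Delta/8)$. As $\min\bxi(\bw)\ge N\sigma_0/\psi$, we conclude that
\[
E(\z_{k+1})\le E(\bw)\le\frac{1-\chi\Delta/8}{\sigma_0}-1=\Big(1-\frac\chi8\Big)\frac\Delta{\sigma_0}.\qedhere
\]
\end{proof}

We turn to the Anderson step. It is essential that the constant in the next lemma does not depend on $N$.

\begin{lemma}\label{local}
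Let $\nu_m<\mu<1$ and $\kappa_*=\big(\frac{1+\rho(J)}{1-\rho(J)}\big)^m$. There are a neighbourhood $\mathbb U$ of $\x^*$, a constant $C$ and a vector $\ba\in\R^{m+1}$ with $\sum_ia_i=1$ and $\|\ba\|_1\le\kappa_*$ such that the following holds. Let $\x_0\in\mathbb U$, $r=\|\x_0-\x^*\|$ and $N\ge m+1$, and define $\x_j$, $f_j$ and $Q$ as in Algorithm \ref{A}. Then
\begin{equation}\label{loc1}
r/C\le\|f_0\|\le Cr,\qquad \|Q\ba\|\le C(\mu^N+r)r,
\end{equation}
and every $\bal$ with $\sum_i\alpha_i=1$ satisfies
\begin{equation}\label{loc2}
\Big\|\sum_{i=0}^m\alpha_i\x_{N-m+i}-\x^*\Big\|\le C\big(\|Q\bal\|+\|\bal\|r^2\big).
\end{equation}
\end{lemma}

\begin{proof}
All implied constants below are independent of $j$, $N$ and $\x_0$. Put $\bep_j=\x_j-\x^*$. For small $\mathbb U$, Lemma \ref{basic}(3) gives $\bep_j=O(q^jr)$. The map $g$ is smooth near $\x^*$, so $\bep_{j+1}=J\bep_j+O(q^{2j}r^2)$. The powers of $J$ are bounded, and summing the remainders gives
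\begin{equation}\label{lin}
\bep_j=J^j\bep_0+O(r^2),\qquad f_j=(J-I)J^j\bep_0+O(r^2).
\end{equation}
Since $J-I$ is invertible, the bounds on $\|f_0\|$ follow after shrinking $\mathbb U$. Furthermore, $\bep_{j+1}=J(J-I)^{-1}f_j+O(r^2)$. Combining these identities with the weights $\alpha_i$ proves \eqref{loc2}.

Let $\ba$ be the coefficient vector of
\[
a(t)=\sum_{i=0}^ma_it^i=\prod_{|\lambda_i|>\nu_m}\frac{t-\lambda_i}{1-\lambda_i}.
\]
The product has at most $m$ factors, and its roots are closed under conjugation. Hence $\ba$ is real, $a(1)=1$ and $\|\ba\|_1\le\kappa_*$. The matrix $a(J)$ vanishes on the generalized eigenspaces of all eigenvalues of modulus greater than $\nu_m$. Thus $J^ja(J)=O(\mu^j)$, and \eqref{lin} gives
\[
Q\ba=(J-I)J^{N-1-m}a(J)\bep_0+O(r^2)=O(\mu^Nr+r^2).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\cA$ be a strong $\cM$-tensor with a weak regular splitting, let $\bb>0$ and let $m\ge1$. For every initial vector $\bu>0$, Algorithm \ref{A} has the following properties.
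\begin{description}
\item[(i)] $0<\z_0\le\z_1\le\dots\le\x^*$ and $\err(\z_k)\le q^{K_k+1}$. If $\bu\in\bS$, then $\z_k\ge g^{K_k+1}(\bu)$.
\item[(ii)] Suppose that \eqref{grow} holds. For every $\bar c\in(\nu_m,1)$ there is a constant $C$, independent of $\bu$ and $k$, such that
\[
\|f(\z_k)\|\le\|\z_k-\x^*\|\le C\,\bar c^{\,L_k}.
\]
\item[(iii)] Suppose that the system is $(s,\delta)$-mixing. Let $0<\varepsilon<1$, let $N_*$ be given by \eqref{Nstar}, and put $R=\big\lceil\frac8\chi\log\frac1{\gamma_-\varepsilon}\big\rceil$. With the default lengths, an iterate with $\err(\z_k)\le\varepsilon$ is obtained after at most
\[
(m+2+N_*+R)^2
\]
products. With a constant length $N\ge\max\{m+1,N_*\}$, at most $1+(N+1)R$ products are needed.
\end{description}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition \ref{mono}, the monotonicity of $g$, and the inequality $S(\bu)\ge\bu$ for $\bu\in\bS$.

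For (ii), the first inequality holds because $0\le f(\z_k)\le\x^*-\z_k$. Fix $\mu\in(\nu_m,\bar c)$ and put $r_k=\|\z_k-\x^*\|$. By (i), $r_k\le\|\x^*\|q^{K_k}$. Since $N_k/K_k\to0$, there is an index $k_0$, independent of $\bu$, such that $\z_k\in\mathbb U$ and $r_k\le\mu^{N_k}$ for $k\ge k_0$. Consider such a cycle with $r_k>0$. Comparing $\bal$ with $\ba$ in \eqref{ls} gives
\[
\|Q\bal\|+\|f_0\|^2\|\bal\|\le\sqrt2\,\big(\|Q\ba\|+\|f_0\|^2\|\ba\|\big).
\]
By \eqref{loc1} and \eqref{loc2}, it follows that $\|\y-\x^*\|\le C_1\mu^{N_k}r_k$.

Since $\x_N\le\x^*$, no entry of $\max\{\y,\x_N\}$ is farther from $\x^*$ than the corresponding entry of $\y$. The function $\phi$ is a maximum of finitely many polynomials and $\phi(\x^*)=1$. So $g\circ S$ fixes $\x^*$ and is Lipschitz near it. Finally, $g(S(\max\{\y,\x_N\}))\le\z_{k+1}\le\x^*$. After increasing $k_0$, we obtain a constant $C_2\ge1$ with
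\begin{equation}\label{rec}
r_{k+1}\le C_2\mu^{N_k}r_k\qquad(k\ge k_0).
\end{equation}
Hence $r_k\le\|\x^*\|C_2^{\,k}\mu^{K_k-K_{k_0}}$ for all $k$. Now $k/K_k\to0$, $L_k=K_k+k+1$ and $\mu<\bar c$, which proves (ii).

For (iii), note that $E(\z_0)\le1/\gamma_-$ and that $E(\z_k)$ is nonincreasing. By Lemma \ref{radial}, after $R$ cycles of length at least $N_*$ we have
\[
\err(\z_k)\le E(\z_k)\le\exp(-\chi R/8)/\gamma_-\le\varepsilon .
\]
For a constant length this happens by $k=R$. For the default lengths it happens by $k=\lceil N_*\rceil+R$, and $L_k\le(m+1+k)^2$.
\end{proof}

\begin{remark}\label{tsm}
Part (ii) gives the R-factor bound $\nu_m\le\rho(J)$. If $J$ is primitive, for instance if $\cT>0$, then $\nu_1<\rho(J)$ by the Perron--Frobenius theorem. If $J$ has at most $m$ nonzero eigenvalues, counted with multiplicity, the convergence is R-superlinear.

To compare (iii) with the TSM, start the latter from any $\bu$ with $\bxi(\bu)\le\e/2$. Lemma \ref{basic}(1) gives $\err(g^k(\bu))\ge\frac12(1-\gamma_+)^k$. So the TSM needs at least $(\gamma_+^{-1}-1)\log\frac1{2\varepsilon}$ products for $\varepsilon<1/2$, where $\gamma_+^{-1}\ge\chi/(1-\rho(J))$.
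\end{remark}

The constants $s$, $\delta$ and $\chi$ involve $\x^*$, but the default algorithm does not use them. In the following two cases they can be bounded from the data.

\begin{corollary}\label{cor}
Run Algorithm \ref{A} with the default lengths from any $\bu>0$, and let $0<\varepsilon<1$.
\begin{description}
\item[(1)] Let $\cB\ge0$ be weakly irreducible with $\rho(\cB)=1$. For $0<t\le1$ let $\cA=(1+t)\cI-\cB$ and $\cE=(1+t)\cI$. Then $\err(\z_k)\le\varepsilon$ is reached within $C\log^2\frac2{t\varepsilon}$ products, where $C$ depends only on $\cB$, $\bb$ and $m$.
\item[(2)] Let $0<\beta\le1$, and suppose that $\cT_{i\pi}\ge\beta\cT_{i'\pi}$ and $c_i\ge\beta c_{i'}$ for all $i,i',\pi$. Then $\err(\z_k)\le\varepsilon$ is reached within $C\log^2\frac2{(1-\rho(J))\varepsilon}$ products, where $C$ depends only on $\beta$ and $m$. In particular, $C$ is independent of $n$ and $l$.
\end{description}
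\end{corollary}

\begin{proof}
(1) Take $\bv$ from Lemma \ref{known}(3), scaled so that $\beta\bv^{[p]}\le\bb\le\bv^{[p]}$ for some $\beta\in(0,1]$. For $\x=t^{-1/p}\bv$, the vector $\br$ in Lemma \ref{basic}(4) equals $\bv^{[p]}/\bb$. Hence $\beta\bv^{[p]}\le t(\x^*)^{[p]}\le\bv^{[p]}$, and
\[
\frac{\beta t}{1+t}\le\gamma_i\le\frac{t}{\beta(1+t)},\qquad \chi\ge\beta^2,\qquad
w_{i\pi}\ge\frac\beta2\,\cB_{i\pi}\frac{v_{i_2}\cdots v_{i_l}}{v_i^p}.
\]
Thus $P\ge P_0$ for a nonzero irreducible matrix $P_0\ge0$ that does not depend on $t$. Since $\sum_{i=1}^nP_0^i>0$, condition \eqref{mix} holds with $s=n$, $\bom=\e/n$ and a $\delta$ independent of $t$. Now apply Theorem \ref{main}(iii).

(2) The fixed point equation gives $(x_i^*)^p\ge\beta(x_{i'}^*)^p$ for all $i,i'$. Therefore $\chi\ge\beta^2$ and $w_{i\pi}\ge\beta^2w_{i'\pi}$. By \eqref{P}, $\gamma_+\ge\gamma_-\ge\beta^2(1-\rho(J))$. If $q\le1/2$, the claim follows from Theorem \ref{main}(i). Otherwise let $q\bom^T$ be a row of $P$ with sum $q$. Then $P\ge\frac12\beta^2\e\bom^T$, and Theorem \ref{main}(iii) applies with $s=1$ and $\delta=\beta^2/2$.
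\end{proof}

Part (2) covers every strong $\cM$-tensor $\eta\cI-\cB$, split with $\cE=\eta\cI$, for which the entries of $\cB$ and $\bb$ lie in $[\beta,1]$.

We finish this section with the RTSMRAA. The two quantities in the test \eqref{test} enclose the unknown error.

\begin{lemma}\label{encl}
For $\x\ge0$ we have $\Lambda(\x)\le\err(\x)\le\Psi(\x)$. If $\err(\x)\le1$, then also $\Psi(\x)\le4\Lambda(\x)/\gamma_-$.
\end{lemma}

\begin{proof}
With $\br$ as in Lemma \ref{basic}(4), we have $\Psi(\x)=\|\br-\e\|_\infty\ge\err(\x)$. Put $t=\err(\x)$. If $t>1$, then $\Lambda(\x)\le1<t$. If $t\le1$, then by Lemma \ref{basic}(3) the entries $\xi_i$ and $h_i$ of $\bxi=\bxi(\x)$ and $h(\bxi)$ lie in $[1-t,1+t]$. Hence $|h_i-\xi_i|\le t(h_i+\xi_i)$, that is, $\Lambda(\x)\le t$. Also $h_i+\xi_i\le4$, so $\Psi(\x)=\max_i|h_i-\xi_i|/\gamma_i\le4\Lambda(\x)/\gamma_-$.
\end{proof}

\begin{theorem}\label{relax}
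Under the hypotheses of Theorem \ref{main}, run the RTSMRAA from any $\bv_0>0$.
\begin{description}
\item[(i)] If $\theta_j=0$ whenever \eqref{test} fails, then $\bv_j>0$ and $\err(\bv_{j+1})\le q\err(\bv_j)$ for all $j$.
\item[(ii)] Let the integers $N_k\ge m+1$ satisfy \eqref{grow}. Call step $j$ scheduled if $j+1\in\{K_1,K_2,\dots\}$. Take $\theta_j=1$ if step $j$ is scheduled and \eqref{test} holds, and $\theta_j=0$ otherwise. Then
\[
\limsup_{j\to\infty}\|\bv_j-\x^*\|^{1/j}\le\nu_m
\]
in each of the following cases:
\begin{description}
\item[(a)] $\|\bal\|_1\le\kappa_\alpha$ at all but finitely many scheduled steps;
\item[(b)] $m=1$ and $\kappa_\alpha>1+2\|J(I-J)^{-1}\|$;
\item[(c)] $\kappa_\alpha\ge\kappa_*$ and the constraint $\|\bal\|_1\le\kappa_\alpha$ is added to \eqref{ls0}.
\end{description}
\end{description}
\end{theorem}

\begin{proof}
(i) If \eqref{test} holds, Lemma \ref{encl} gives $\err(\y_{j+1})\le\Lambda(g(\bv_j))\le\err(g(\bv_j))$. Since $\Lambda(g(\bv_j))<1$, we also have $\y_{j+1}>0$. Each entry of $\bv_{j+1}$ lies between those of $\y_{j+1}$ and $g(\bv_j)$. In all other cases $\bv_{j+1}=g(\bv_j)$. Thus always $\bv_{j+1}>0$ and $\err(\bv_{j+1})\le\err(g(\bv_j))\le q\err(\bv_j)$.

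(ii) By (i) we may assume that no iterate equals $\x^*$. Let $j=K_{k+1}-1$, $N=N_k$ and $\x_i=g^i(\bv_{K_k})$. Then $\bv_j=\x_{N-1}$, and the residuals in \eqref{ls0} are the columns of $Q$.

We first reduce (b) to (a). We have $f_{N-1}=J_kf_{N-2}$, where $J_k=\int_0^1\nabla g(\x_{N-2}+tf_{N-2})\,dt$ tends to $J$ by (i). For large $k$ the solution $\bal=(\zeta,1-\zeta)^T$ of \eqref{ls0} therefore satisfies
\[
|\zeta|\le\frac{\|f_{N-1}\|}{\|f_{N-1}-f_{N-2}\|}\le\|J_k(I-J_k)^{-1}\| .
\]
So $\|\bal\|_1\le1+2|\zeta|\le\kappa_\alpha$ for all large $k$.

In cases (a) and (c) we have $\|\bal\|_1\le\kappa_\alpha$ and $\|Q\bal\|\le\|Q\ba\|$ for large $k$. Fix $\mu\in(\nu_m,1)$ and put $r_k=\|\bv_{K_k}-\x^*\|$. By (i) and \eqref{grow}, $r_k\le\mu^{N_k}$ for large $k$. Lemma \ref{local} then gives $\|\y_{j+1}-\x^*\|\le C_1\mu^{N_k}r_k$, and in particular $\y_{j+1}>0$. If \eqref{test} holds, then $\bv_{j+1}=\y_{j+1}$. If it fails, then $\bv_{j+1}=g(\bv_j)$, and Lemma \ref{encl} gives
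\[
\err(\bv_{j+1})\le\frac4{\gamma_-}\Lambda(g(\bv_j))<\frac4{\gamma_-}\Psi(\y_{j+1})\le\frac{16}{\gamma_-^2}\err(\y_{j+1}).
\]
In both cases \eqref{rec} holds for large $k$, so $\limsup_kr_k^{1/K_k}\le\mu$. Since $\err(\bv_j)$ is nonincreasing and $K_{k+1}/K_k\to1$, the same bound holds along the whole sequence. It remains to let $\mu\downarrow\nu_m$.
\end{proof}

In (ii) the test is evaluated only at scheduled steps. These have density zero, so the bound $\nu_m$ also holds per product.

\section{Examples}\label{exa}

Both examples embed an affine map in a system of any order $l\ge2$. Let $B\ge0$ be a square matrix with $\rho(B)<1$. For $\x=(\x',x_n)$, define a nonnegative tensor $\cT$ by
\[
\cT\x^p=\big((B\x'+x_n\e)^{[p]}-x_n^p\e,\ 0\big),
\]
and take $\cA=\cI-\cT$, $\cE=\cI$ and $\bb=\e$. Then $g(\x',1)=(B\x'+\e,1)$ for $\x'\ge0$, and $\x^*=((I-B)^{-1}\e,1)$. By Lemma \ref{known}(2), $\cA$ is a strong $\cM$-tensor. The minimal polynomials of $J$ and $B$ have the same nonzero roots, with the same multiplicities.

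The RTSMRAA preserves the hyperplane $x_n=1$, so we omit the last coordinate. We have $\x=\x^*-(I-B)^{-1}f(\x)$. If $\overline f$ is the point of least norm in the affine hull of the stored residuals, then $\y_{j+1}=\x^*-(I-B)^{-1}B\overline f$.

\begin{example}[The relaxation parameters cannot be arbitrary]
Let $m=1$, $\theta_j\equiv1$, $\kappa_\alpha\ge5$ and
\[
B=\begin{pmatrix}3/4&\sqrt3/2\\0&3/4\end{pmatrix},\qquad
\br_0=\begin{pmatrix}\sqrt3\\1\end{pmatrix},\qquad
\br_1=B\br_0=\begin{pmatrix}5\sqrt3/4\\3/4\end{pmatrix}.
\]
The vector $3\br_0-2\br_1=(\sqrt3/2,3/2)^T$ is orthogonal to $\br_1-\br_0$. It is therefore the least-norm point of the line through $\br_0$ and $\br_1$, and $B$ maps it to $\frac98\br_0$. Next, $\br_0^T\br_1=\frac92=\frac98\|\br_0\|^2$. So the least-norm point of the line through $\br_1$ and $\frac98\br_0$ is $\frac98\br_0$, and $B$ maps it to $\frac98\br_1$. Starting from $\bv_0=\x^*-t(I-B)^{-1}\br_0$, we obtain
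\[
f(\bv_{2j})=t(9/8)^j\br_0,\qquad f(\bv_{2j+1})=t(9/8)^j\br_1
\]
as long as the extrapolated vectors are nonnegative. The coefficients alternate between $(3,-2)$ and $(0,1)$.

For every $t<0$ all iterates exceed $\x^*$, and they diverge, although $\rho(J)=3/4$. For small $t>0$ we have $0<\cA\bv_0^p\le\bb$, and $\sup_j\|f(\bv_j)\|/\|f(\bv_0)\|\to\infty$ as $t\downarrow0$. Hence \eqref{old} holds for no $c<1$, and \cite[Theorem 4.7]{LHL} needs a further hypothesis. The step that fails is \cite[Lemma 4.4(ii)]{LHL}, where contractivity in the 2-norm is inferred from $\rho(J)<1$.
\end{example}

\begin{example}[No relaxation rule improves on $\nu_m$ in the worst case]
We realize the moment obstruction of Lerman and Zhang \cite[Theorem 4.1]{LZ} with nonnegative data. Fix $m\ge1$ and $0<\nu\le\rho<1$. Let $W$ exchange the two coordinates of $\R^2$, and define a permutation matrix $\Pi$ of order $2^m$ by
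\[
\Pi(\bd_1\otimes\dots\otimes\bd_m)=W\bd_m\otimes\bd_1\otimes\dots\otimes\bd_{m-1}.
\]
It satisfies $\Pi^{2m}=I$ and has a cycle of length $2m$, so its minimal polynomial is $t^{2m}-1$. For $B=\operatorname{diag}(\nu\Pi,\rho)$ we thus have $\rho(J)=\rho$ and $\nu_m=\nu$.

Choose a positive unit vector $\bd\in\R^2$ with $\bd^TW\bd=\nu$, and put $\br=\bd^{\otimes m}$. Then $\br^T\Pi^i\br=\nu^i$ for $0\le i\le m$. Start at the point with residual $(t\br,0)$, where $t>0$ is small. The residuals of the TSM are $f_j=(t\nu^j\Pi^j\br,0)$, and
\[
f_j^Tf_{j-i}=t^2\nu^{2j}=\|f_j\|^2\qquad(0\le i\le m_j).
\]
Hence $f_j$ is the least-norm point of the affine hull of $f_{j-m_j},\dots,f_j$. By induction, $\y_{j+1}=g(\bv_j)$ at every step. The RTSMRAA therefore has R-factor exactly $\nu_m$, whatever the parameters $\theta_j$ are. The same holds with the constraint in Theorem \ref{relax}(ii)(c).
\end{example}

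\section{Conclusion}\label{end}

For strong $\cM$-tensor systems with $\bb>0$ and a weak regular splitting, Algorithm \ref{A} converges monotonically from every positive vector, and with the default lengths its R-factor is at most $\nu_m$. For mixing and balanced systems its cost is polylogarithmic in $1/(1-\rho(J))$, while that of the TSM is linear. For the RTSMRAA we gave a relaxation rule that ensures global convergence and, with bounded coefficients, has the best possible worst-case factor in terms of $\nu_m$.

Our analysis is in exact arithmetic, and we report no floating-point experiments. We do not claim that $\nu_m$ is the best factor for each individual system. We also do not know whether the dependence on $\chi$ in Theorem \ref{main}(iii) can be made logarithmic.

\end{document}
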